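# Averaging at the Entropy Bound: Multi-Hop Distributed Mean Estimation over Every Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed mean estimation when messages are merged along a tree, or along a chain as in a data stream. Suppose the inputs lie in a compact convex subset of a Hilbert space, and let $H(\varepsilon)$ be the number of bits needed to describe one point of the set to accuracy $\varepsilon$. We show that $O(H(\varepsilon/C))$ bits per link suffice to estimate the mean to accuracy $\varepsilon$. The constants are independent of the set, the dimension, the tree and the number of users, and the bound is order optimal on chains. We also find the leading constant. For every convex body in $\mathbb R^d$, a chain of $n$ users needs $2H(\varepsilon)-H(\sqrt n\,\varepsilon)$ bits per link, up to an additive $O(d\log(2+H(\varepsilon)/d))$. This is attained by an unbiased scheme without shared randomness. At high rates, averaging a long stream therefore takes twice the memory needed to store the answer.

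## 1 INTRODUCTION

Vector quantization of a single point has a geometric answer: describing a point of a set $K$ to accuracy $\varepsilon$ takes as many bits as the logarithm of the covering number of $K$. Distributed mean estimation (DME) asks instead for the average of $n$ points held by different users.

Suresh Babu et al. (2025) gave an unbiased quantizer for the $L_1$ ball, built from types, that meets the covering bound up to constants at constant rate. Their users talk directly to a server. In all-reduce, sensor networks and streaming, partial averages are quantized again at every hop, and the errors accumulate.

Types resist this accumulation. If every hop rounds its partial average to a type with denominator $M$, the total variance is at most $2/M$, however many hops there are (Lemma 5.1). This raises a question about the covering bound itself, which applies to any set. Can every convex set be averaged over any network with about as many bits per link as it takes to store one of its points? Or is this a special property of sets such as the $L_1$ ball?

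We show that every convex set has this property. Our contributions are the following.

- **A dimension-free theorem.** For every compact convex set and every tree, the covering bound is achievable on all links, up to universal constants (Theorem 5.1).
- **The sharp constant.** For every convex body, we determine the cost on a chain of any length to first order at high rates (Theorem 5.2). It rises from one to two times the covering bound as the chain grows.
- **An unbiased mergeable quantizer for general sets.** It tracks short blocks of users in a few directions, and uses the geometry of the set to predict the other directions (Algorithm 1).
- **No shared randomness on chains.** The matching lower bounds allow both shared randomness and bias.

The results concern communication and memory. For a general set, our schemes search over nets, and we make no claim about their running time.

## 2 PRIOR WORKS

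Suresh et al. (2017) formulated worst-case DME with direct links to a server. Han et al. (2026) describe the need for requantization in multi-hop all-reduce, and give a practical scheme for it.

Cuff et al. (2009) and Yang et al. (2017) studied lossy summation of independent Gaussian sources on cascades and trees. Yang et al. proved that the incremental distortions on the links add up, and we use their identity. Their bounds meet as the distortion tends to zero on a fixed network, but the converse has a correction term that grows with the length of the chain. We need a bound that is uniform in the length.

For streams, Braverman et al. (2020, 2024) proved $\Omega(\log n)$ memory bounds for sums of random signs, with direct sum versions and unspecified constants. Wu et al. (2026) showed that estimating a population mean at the optimal sample size can need order $d\log d$ bits of working memory, although the answer needs only order $d$. Their samples are noisy, whereas our inputs lie in the set whose entropy is being measured.

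For an arbitrary convex set, the available tools are sampling, merge-and-reduce (Agarwal et al., 2013; Feldman et al., 2017) and linear sketching. Each loses an unbounded factor, as Table 1 shows. We know of no earlier result that attains the covering bound for all convex sets.

Table 1: Bits per link on a long chain, for a convex set of diameter $\Delta$. Constant factors, including those in the argument of $H$, are omitted.

| Method | Bits |
|---|---|
| Covering lower bound | $H(\varepsilon)$ |
| Sampling | $(\Delta/\varepsilon)^2H(\varepsilon)$ |
| Merge-and-reduce | $H(\varepsilon/\log n)\log n$ |
| Random projection with rounded counters | $H(\varepsilon)\log(\Delta/\varepsilon)$ |
| This work | $H(\varepsilon)$ |

Several of our ingredients have precedents. Buffers of geometrically decreasing size appear in the quantile sketch of Karnin et al. (2016). We use the regular form, due to Pisier (1989), of the M-ellipsoid of Milman (1986). The proof of Theorem 5.3 is an iteration in Milman's style, and is close in spirit to the extension of M-ellipsoids to quasi-convex bodies by Bastero et al. (1995). Logarithmic bounds for convex hulls of nets and of approximately convex sets appear in Milman and Szarek (2000) and Dilworth et al. (2000). Our smoothing inequality is a martingale variant of an argument of Polyanskiy and Wu (2016).

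## 3 NOTATION

The Euclidean norm is $|\cdot|$, its unit ball is $\mathcal B$, and $P_F$ is the orthogonal projection onto a subspace $F$. We write $N(S,L)$ for the least number of translates of $L$ that cover $S$. We put $N(S,r)=N(S,r\mathcal B)$ and $H_S(r)=\log N(S,r)$. A set is $r$-separated if its distinct points are more than $r$ apart.

The function $\log$ has base 2, and $\log_+=\max\{\log,0\}$. Differential entropy $h$ is in nats. The letters $C,c$ denote positive universal constants that may change from line to line. All constants in $O(\cdot)$ are universal.

## 4 COMMUNICATION-CONSTRAINED MEAN ESTIMATION OVER TREES

A server is the root of a tree $\mathcal T$ that is known to all nodes. The other $n$ nodes are users, and user $v$ holds $x_v\in K$. After hearing from its children, each user sends $k$ bits to its parent. The server outputs an estimate $\hat\mu$ of $\mu=\frac1n\sum_vx_v$.

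Let $k_{\mathcal T}(K,\varepsilon)$ be the least $k$ for which some protocol, possibly biased and using shared randomness, satisfies

$$\sup_{x_1,\dots,x_n\in K}\mathbb E|\hat\mu-\mu|^2\le\varepsilon^2 .$$

We write $k_n(K,\varepsilon)$ when $\mathcal T$ is a chain with the server at one end. This is the memory needed by a one-pass streaming algorithm that knows $n$ and its position in the stream.

Our recursion uses **weighted instances**. List the users in post-order, and give them consecutive, possibly empty, intervals that partition $[0,1)$. Let $x(s)$ be the input of the user who owns $s$, and let $\mu_I$ be the average of $x(s)$ over an interval $I$. The target is $\mu=\mu_{[0,1)}$.

The subtree of $v$ owns an interval, whose length we denote by $w_v$. The link above $v$ is *active* if $0<w_v<1$. The *top* is the lowest node with $w_v=1$. A *weighted protocol* uses only active links and produces its output at the top. Its *length* bounds the number of bits in each message and in the output, so the output can be forwarded to the server at the same cost.

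Any subinterval of $[0,1)$, rescaled, defines another weighted instance. If $[0,1)$ is cut into blocks, each link is active for at most two of them.

## 5 OUR SOLUTION AND MAIN RESULTS

**Theorem 5.1.** *Let $K$ be a compact convex subset of a Hilbert space. For every tree $\mathcal T$ and every $\varepsilon>0$,*

$$k_{\mathcal T}(K,\varepsilon)\le C\,H_K(\varepsilon/C).$$

*The protocol uses a shared seed of at most $C H_K(\varepsilon/C)$ bits, and no shared randomness on a chain. Conversely, $k_n(K,\varepsilon)\ge H_K(4\varepsilon)-1$ for every $n$.*

**Theorem 5.2.** *For every convex body $K\subset\mathbb R^d$, every $n\ge1$ and every $\varepsilon>0$,*

$$k_n(K,\varepsilon)=2H_K(\varepsilon)-H_K(\sqrt n\,\varepsilon)+O\!\left(d\log\Big(2+\frac{H_K(\varepsilon)}d\Big)\right).$$

*The upper bound is attained by an unbiased protocol without shared randomness. With shared randomness, it holds on every tree with $n$ users.*

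Once $\sqrt n\,\varepsilon$ exceeds the diameter of $K$, the second term vanishes. If one point takes $R_0$ bits per coordinate, then averaging takes $2R_0+O(\log(2+R_0))$.

The theorems apply, for example, to probability vectors and to covariance matrices of bounded trace. Theorem 5.1 also applies to kernel mean embeddings with a compact feature set, where the error is the maximum mean discrepancy.

### 5.1 Merging Types

We use the following result of Suresh Babu et al. (2025, Algorithm 2 and Lemma 5.1). For any positive integer $M$, a probability vector $p$ can be rounded without bias to a probability vector whose $i$th entry is $\lfloor Mp_i\rfloor/M$ or $\lceil Mp_i\rceil/M$.

**Lemma 5.1.** *For inputs in the unit $L_1$ ball of $\mathbb R^m$, there is an unbiased weighted protocol of length $\lceil m\log(2M+1)\rceil$, without shared randomness, whose MSE is at most*

$$\min\Big\{\frac{(n+1)m}{4M^2},\ \frac2M\Big\}.$$

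*Proof.* Each node with $w_v>0$, up to the top, forms the weighted average $y$ of its input and its children's messages. It rounds $(|y_1|,\dots,|y_m|,1-\|y\|_1)$ as above, drops the last entry and restores the signs. The result lies in the $L_1$ ball and in $M^{-1}\mathbb Z^m$.

Let $e_v$ be the rounding error. The final error is $\sum_vw_ve_v$, and its terms are martingale differences. Coordinate $i$ of $e_v$ has conditional variance at most $1/(4M^2)$, which gives the first bound.

That variance is also at most $\operatorname{dist}(y_i,M^{-1}\mathbb Z)/M$. Compare $y$ with the message of the heaviest child, whose weight is $w_v^*$. If there is no such message, compare it with $0$ and put $w_v^*=0$. This gives

$$w_v^2\,\mathbb E|e_v|^2\le\frac{2w_v(w_v-w_v^*)}M\le\frac2M\Big(w_v^2-\sum_{u\text{ child of }v}w_u^2\Big).$$

The right side telescopes to $2/M$. □

### 5.2 Unbiased Mergeable Quantization of Regular Sets

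Enclosing a general set in an $L_1$ ball can enlarge it greatly. We therefore use Lemma 5.1 only in bounded dimension, as the base of a recursion.

Fix a sufficiently large universal constant $C_0$. A symmetric set $S\subset\mathbb R^d$ containing $0$ is **regular** if

$$N(S,t)\le\exp(C_0\,d\,t^{-1/6})\qquad\text{for all }t\ge C_0 .$$

Inputs in $S$ are **admissible** if $\tau\mu_I\in S$ for every interval $I$ and every $\tau\in[0,1]$. Admissibility passes to subintervals, and it is automatic if $S$ is convex.

For $1\le m\le d$, put $\kappa=16d/m$ and $\rho_m=(2C_0d/m)^6\le\kappa^C$. A regular set has a $\rho_m$-net $\mathcal N_m$ with at most $e^{m/2}$ points. The net $\mathcal N_1$ has one point, so symmetry gives $S\subset\rho_1\mathcal B$. We may assume that all net points have norm at most $2\rho_1$.

A point of a regular set can be located roughly from a few linear measurements.

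**Lemma 5.2.** *For $m<d$, there are an $m$-dimensional subspace $G$ and a map $\psi:G\to\mathcal N_m$ such that*

$$|\psi(y)-x|\le\kappa^C\,(1+|y-P_Gx|)\qquad\text{for all }x\in S,\ y\in G.$$

*Proof.* For a uniformly random $G$ and a fixed $z\neq0$, the probability that $|P_Gz|\le e^{-2}\sqrt{m/d}\,|z|$ is at most $e^{-3m/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). There are at most $e^m$ differences of net points, so some $G$ avoids this event for all the nonzero ones.

Let $\psi(y)$ minimize $|P_Gc-y|$ over $c\in\mathcal N_m$. If $c_x$ is the net point nearest to $x$, then $|P_G(\psi(y)-c_x)|\le2(\rho_m+|y-P_Gx|)$. Hence

$$|\psi(y)-x|\le\rho_m+2e^2\sqrt{d/m}\,(\rho_m+|y-P_Gx|).\qquad\square$$

We also need a quantizer $Q_\eta$ on an $m$-dimensional subspace $F$, for $0<\eta\le1$. Given $y\in F$, find the nearest point $c$ of $P_F\mathcal N_m$. Let $s$ be the least power of two with $s\ge\max\{1,|y-c|\}$. In a fixed orthonormal basis of $F$, round each coordinate of $y-c$ without bias to an adjacent multiple of $\eta s/\sqrt m$, and add $c$ back. Then $\mathbb EQ_\eta(y)=y$, and surely

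$$|Q_\eta(y)-y|\le2\eta\,(\rho_m+|y-P_Fx|)\qquad\text{for every }x\in S.\tag{1}$$

By a volume count, the result can be encoded in $m\log(C/\eta)$ bits, plus the bits that specify $s$.

Algorithm 1 estimates $P_F\mu$. Each block of users is tracked in two small subspaces. One gives a rough prediction of the block mean, and the other removes the bias of that prediction.

> **Algorithm 1: Recursive scheme for a subspace $F$ of dimension $m$ and accuracy $\delta\in(0,1]$**
>
> **If $m<32$:** put $r=\sqrt m\,\rho_1$. Apply Lemma 5.1 to the vectors $P_Fx_v/r$ with $M=\lceil4r^2\min\{\sqrt n,1/\delta\}/\delta\rceil$, and multiply the output by $r$.
>
> **Otherwise:** put $m'=\lceil m/32\rceil\le m/16$. Split $F$ into orthogonal subspaces $F_1,\dots,F_{32}$ with dimensions between $1$ and $m'$. Take $G,\psi$ from Lemma 5.2 for dimension $m'$. With $\Gamma=\kappa^C$ as in (2) below, set
> $$B=\lceil4\Gamma/\delta^2\rceil,\qquad\nu=\min\{n+1,2B\},\qquad\eta=\frac{\delta}{6\rho_m\sqrt{\Gamma\nu}}.$$
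>
> 1. Cut $[0,1)$ into $B$ equal blocks. For each block $b$, draw $i(b)$ uniformly from $\{1,\dots,32\}$. Run the algorithm on this block with accuracy $1$, once for $F_{i(b)}$ and once for $G$, using independent randomness. Call the outputs $U_b$ and $V_b$.
> 2. The top of block $b$ computes
> $$c_b=\psi(V_b),\qquad Z_b=P_Fc_b+32\,(U_b-P_{F_{i(b)}}c_b).$$
> 3. Each node whose subtree contains a whole block keeps an *accumulator*. If it receives just one accumulator and is the top of no block, it forwards that accumulator. Otherwise, it adds the accumulators it receives and the vectors $Z_b/B$ it has computed, and applies $Q_\eta$.
> 4. The output is the accumulator at the top.

Only the indices $i(b)$ are shared. On a chain, the first user of a block draws the index, which then travels with the messages of that block.

### 5.3 MSE and Communication Rate of Algorithm 1

**Lemma 5.3.** *For all inputs in a regular set $S$, Algorithm 1 has length at most*

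$$m\log\frac1\delta+m\log\min\Big\{\sqrt n,\frac1\delta\Big\}+C\,m\log\frac{16d}m .$$

*For admissible inputs, its output has mean $P_F\mu$ and variance at most $\delta^2$.*

*Proof.* We use induction on $m$. For $m<32$ the claims follow from Lemma 5.1, since $\log r=O(\log\kappa)$. Let $m\ge32$.

*Block estimates.* The vector $c_b$ is independent of $(i(b),U_b)$. Averaging over $i(b)$ gives $\mathbb E[Z_b\mid c_b]=P_F\mu_b$. Also,

$$|Z_b-P_F\mu_b|\le32\,|U_b-P_{F_{i(b)}}\mu_b|+32\,|c_b-\mu_b| .$$

The induction hypothesis and Lemma 5.2 now give

$$\mathbb E|Z_b-P_F\mu_b|^2\le\Gamma:=\kappa^C.\tag{2}$$

*Variance.* At most $B$ nodes are tops of blocks, and at most $B-1$ nodes merge accumulators. There are therefore at most $\nu$ roundings. The block errors are independent and centered, and the rounding errors are martingale differences. So the output is unbiased, and its variance $\sigma^2$ is the sum of the variances of these errors.

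Consider a vector $y$ that is about to be rounded. The blocks it covers are consecutive, so by admissibility $\mathbb Ey\in P_FS$. Moreover, $y-\mathbb Ey$ is a sum of some of the errors above, so $\mathbb E|y-\mathbb Ey|^2\le\sigma^2$. By (1) and (2),

$$\sigma^2\le\frac\Gamma B+8\nu\eta^2(\rho_m^2+\sigma^2)\le\frac{\delta^2}2+\frac{\sigma^2}4 .$$

Thus $\sigma^2\le\delta^2$.

*Range of the accumulators.* This step does not use admissibility. Consider $\rho_m$ plus the sum of the norms of all current accumulators and all unused vectors $Z_b/B$. Addition does not increase this quantity. By (1) with $x=0$, a rounding multiplies it by at most $1+2\eta$. Since $\nu\le10\Gamma/\delta^2$, we have $\nu\eta\le1$. Every vector formed in step 3 therefore has norm at most $e^2(\rho_m+\max_b|Z_b|)$.

If the recursive outputs have norm at most $\Lambda$, this bound is at most $C(\rho_1+\Lambda)$. The recursion has depth $O(\log 2d)$, so all norms are at most $(2d)^C$. Hence the scale $s$ takes $O(\log 2d)$ values, and encoding it costs $O(m\log\kappa)$ bits.

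*Length.* Since $\nu\le10\Gamma\min\{n,\delta^{-2}\}$, an accumulator and two indices $i(b)$ take at most

$$m\log(1/\delta)+m\log\min\{\sqrt n,1/\delta\}+C_1m\log\kappa$$

bits, where $C_1$ does not depend on the constant $C$ in the statement. A link also carries at most four recursive messages, each of dimension at most $m/16$ and accuracy $1$. Their total length is at most

$$4C\,\frac m{16}\,(\log\kappa+4)\le\frac C2\,m\log\kappa .$$

Taking $C\ge2C_1$ completes the induction. □

We next allow different accuracies in different directions. For $a\in(0,\infty)^d$, define

$$L(a)=\sum_i\log_+a_i,\qquad L_n(a)=L(a)+\sum_i\min\{\log_+a_i,\tfrac12\log n\}.$$

Let class $0$ consist of the indices with $a_i\le1$. For $j\ge1$, let class $j$ consist of those with $2^{j-1}<a_i\le2^j$. Let $m_j$ be the size of class $j$. We ignore empty classes.

The distribution $(m_j/d)_j$ has mean at most $1+L(a)/d$. The maximum entropy property of the geometric law and Jensen's inequality give

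$$\sum_jm_j\log\frac{d\,(j+1)}{m_j}\le Cd\log\Big(2+\frac{L(a)}d\Big).\tag{3}$$

**Lemma 5.4.** *Let $S$ be regular, and fix an orthonormal basis. There is a weighted protocol of length at most $L_n(a)+Cd\log(2+L(a)/d)$ which, on admissible inputs, is unbiased and satisfies $\sum_ia_i^2\,\mathbb E(\hat\mu_i-\mu_i)^2\le1$.*

*Proof.* Run Algorithm 1 on the coordinate subspace of each class $j$, with $\delta_j=2^{-j}\sqrt{m_j/d}$. The error is at most $\sum_j4^j\delta_j^2=1$. Class $j$ costs at most

$$m_j\big(j+\min\{j,\tfrac12\log n\}\big)+Cm_j\log(16d/m_j)$$

bits. Sum over $j$ and use (3). □

### 5.4 Convex Bodies in $\mathbb R^d$

We use the following theorem of Pisier (1989). Every symmetric convex body $K\subset\mathbb R^d$ has a centered ellipsoid $E$ with

$$\max\{N(K,tE),\,N(E,tK)\}\le\exp(Cd/t)\qquad\text{for all }t\ge1.\tag{4}$$

Both bounds in Theorem 5.2 reduce to symmetric bodies. Indeed, $\int_K\operatorname{vol}(K\cap(2z-K))\,dz=2^{-d}\operatorname{vol}(K)^2$. After a translation, $K_0=K\cap(-K)$ therefore has volume at least $2^{-d}\operatorname{vol}K$. Also $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$ (Rogers and Shephard, 1957). A volume count gives $N(K-K,K_0)\le24^d$. So the entropies of $K_0\subset K\subset K-K$ differ by $O(d)$ at every scale.

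Now let $K$ be symmetric, and rescale so that $\varepsilon=1$. Let $a_1,\dots,a_d$ be the semi-axes of $E$. We have $H_E(r)=\sum_i\log_+(a_i/r)+O(d)$. For the lower estimate, project onto the axes longer than $r$ and compare volumes. For the upper estimate, first lengthen the other axes to $r$. By (4) with $t=1$, the same formula holds for $H_K(r)$. Therefore

$$L(a)=H_K(1)+O(d),\qquad L_n(a)=2H_K(1)-H_K(\sqrt n)+O(d).\tag{5}$$

Change coordinates so that $E$ becomes $\mathcal B$, and let $S$ be the image of $K$. Then $S$ is convex and regular, and the loss becomes $\sum_ia_i^2(\hat\mu_i-\mu_i)^2$. Lemma 5.4 and (5) prove the upper bound in Theorem 5.2.

### 5.5 Removing the Dimension

To prove Theorem 5.1, we first sketch the inputs into $O(H_K)$ dimensions. The sketch preserves a net of $K$, but it may enlarge the entropy of the convex hull of that net. We therefore make the sketched net itself regular, although it is not convex.

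Call a linear map $A$ **faithful** on a set $X$ if $\frac12|z|\le|Az|\le2|z|$ whenever $z$ lies in the span of at most eight points of $X$.

**Theorem 5.3.** *Let $K$ be compact, convex and symmetric. Let $\mathcal C\subset K$ be finite with $K\subset\mathcal C+\mathcal B$, and let $A:\operatorname{span}\mathcal C\to\mathbb R^m$ be faithful on $\mathcal C$. There is an invertible linear contraction $\Phi$ of $\mathbb R^m$ such that*

$$\log\frac1{|\det\Phi|}\le C\,(m+H_K(1)),\qquad N(\Phi A\mathcal C,R)\le\exp(Cm\,R^{-1/6})\quad\text{for all }R\ge C.$$

The proof is in Section 6.1.

*Proof of the upper bound in Theorem 5.1.* If $H_K(\varepsilon/C)=0$, no communication is needed. Otherwise, translate so that $0\in K$ and replace $K$ by $K-K$, noting that $H_{K-K}(2r)\le2H_K(r)$. After rescaling, it suffices to obtain MSE at most $C$ with $O(H)$ bits, where $H=1+\lceil H_K(1)\rceil$.

Take a symmetric $1$-net $\mathcal C\subset K$ that contains $0$ and has $\log|\mathcal C|=O(H)$. If $x\in K$, the segment $[-x,x]$ needs at least $|x|$ unit balls to cover it. Hence $K\subset2^H\mathcal B$.

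*Sampling.* Each user moves its input to the nearest point of $\mathcal C$. Cut $[0,1)$ into $n_0=4^H$ equal intervals, and sample one input from each, in proportion to the weights. This is done by reservoir sampling: for each interval, a node keeps one of its candidates with probability proportional to the weight that candidate represents. It needs only private randomness and two points of $\mathcal C$ per link. The mean $\mu'$ of the samples satisfies $\mathbb E|\mu'-\mu|^2\le2$.

Attach each sample as a virtual leaf of weight $1/n_0$ at the top of its interval, and give the real users weight zero. This is a weighted instance on a fixed tree. Condition on the samples.

*Sketching.* Let $X$ consist of $\mathcal C$ and the means of all runs of consecutive samples, so that $\log|X|=O(H)$. Let $A$ have $m=CH$ rows and independent $\mathcal N(0,1/m)$ entries. By Gaussian concentration and a net argument, the bounds defining faithfulness fail on a fixed subspace of dimension at most eight with probability at most $Ce^{-cm}$. So $A$ is faithful on $X$ with probability at least $1-4^{-H}$.

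If $A$ is not faithful on $\mathcal C$, the server outputs $0$. Otherwise take $\Phi$ from Theorem 5.3. The set $S=\Phi A\mathcal C+2\mathcal B$ is regular in $\mathbb R^m$.

Apply Lemma 5.4 to the images of the samples under $\Phi A$, with loss $|\Phi^{-1}z|^2$. Here $L(a)=\log(1/|\det\Phi|)=O(H)$, so the length is $O(H)$. Let $Z$ be $\Phi^{-1}$ applied to the output. The server returns the point $\hat\mu\in\mathcal C$ that minimizes $|A\hat\mu-Z|$.

*Error.* Suppose $A$ is faithful on $X$. Each vector $\tau\mu_I$ of the sampled instance lies in $K$, and in the span of three points of $X$: two end samples and the mean of the run between them. It is within distance $1$ of $\mathcal C$, so its image under $\Phi A$ lies in $S$. The sketched inputs are thus admissible, and $\mathbb E|Z-A\mu'|^2\le1$. Comparing $\hat\mu$ with the net point nearest to $\mu'$ gives

$$|\hat\mu-\mu'|\le2|A(\hat\mu-\mu')|\le4+4|Z-A\mu'| .$$

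The squared error never exceeds $4^{H+1}$, so unfaithful sketches add at most $4$ to the MSE. The total MSE is at most $C$.

*Shortening the seed.* We use the argument of Newman (1991). Let $\omega$ comprise $A$ and all the shared indices. There are at most $|\mathcal C|^{n_0}$ sample sequences. For each of them, the MSE given $\omega$ lies in $[0,4^{H+1}]$ and has mean at most $C$.

By Hoeffding's inequality and a union bound, some list of $2^{O(H)}$ values of $\omega$ has average MSE at most $C+1$ for every sample sequence. A uniform index into this list is a seed of $O(H)$ bits. On a chain, the first user draws it and the others pass it on. □

### 5.6 Lower Bounds

For the converse in Theorem 5.1, give all users the same uniformly random point of a maximal $4\varepsilon$-separated subset of $K$. By Markov's inequality, the server identifies the point with probability at least $3/4$. It receives only $k$ bits, so $2^k\ge\frac34N(K,4\varepsilon)$.

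For Theorem 5.2 we use an input with two parts. A large random offset forces the message to cover the whole body. Many small increments then force it to have a resolution much finer than $\varepsilon$. The next two lemmas are proved in Sections 6.2 and 6.3.

**Lemma 5.5.** *Players $0,\dots,T$ on a chain hold independent vectors $X_0,Z_1,\dots,Z_T$, and each sends $k$ bits. The vector $X_0$ is uniform on a convex body, and each $Z_t$ is a centered Gaussian with diagonal covariance. Suppose that the sum of any $s$ consecutive $Z_t$ has variance at least $v_i(s)\ge0$ in coordinate $i$, where $v_i(0)=0$. If the server estimates coordinate $i$ of $X_0+\sum_tZ_t$ with MSE $D_i$, then for all $r_i>0$,*

$$k\ln2\ge h(X_0)-\frac12\sum_i\ln(2\pi er_i^2)-\frac1{2(T+1)}\sum_i\sum_{s=0}^T\frac{D_i}{r_i^2+v_i(s)} .$$

**Lemma 5.6.** *Let $S\subset\mathbb R^d$ be a symmetric convex body that satisfies (4) with $E=\mathcal B$. Let $F$ be a subspace of dimension $m$, and let $g$ be a standard Gaussian vector in $F$. Then $\operatorname{vol}_m(S\cap F)\ge e^{-Cd}d^{-m/2}$, and for all $t\ge2$,*

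$$\mathbb E\operatorname{dist}\big(g,\;2\sqrt m\,t^{3/2}(S\cap F)\big)^2\le Cd/t .$$

*Proof of the lower bound in Theorem 5.2.* Use the coordinates of Section 5.4 and the classes of Section 5.3. Let $F_j$ be the coordinate subspace of class $j$, and put $F_+=\bigoplus_{j\ge1}F_j$. If $F_+=\{0\}$, the claim follows from (5). Otherwise, for $j\ge1$ put

$$\beta_j=\frac{m_j}{d(j+1)},\qquad\tau_j=\frac{\beta_j^4}{200}\min\{n,4^j\}.$$

Call class $j$ *noisy* if $\tau_j\ge1$. Let $T_j$ be the largest power of two not exceeding $\max\{1,\tau_j\}$, and put $r_j^2=4^{-j}/(dT_j)$. Let $T$ be the largest $T_j$ among the noisy classes, or $0$ if there are none.

*The random inputs.* Let $X_0$ be uniform on $\frac12(S\cap F_+)$. For each noisy class $j$ and each $q=1,\dots,T_j$, place an independent vector

$$Z_{j,q}\sim\mathcal N\big(0,(j+1)r_j^2I_{F_j}\big)$$

at time $qT/T_j$. Let $Z_t$ be the sum of the vectors placed at time $t$.

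Apply Lemma 5.6 with parameter $2/\beta_j$. It shows that the point $\tilde Z_{j,q}$ of $u_j(S\cap F_j)$ nearest to $Z_{j,q}$ satisfies

$$\mathbb E|Z_{j,q}-\tilde Z_{j,q}|^2\le Cm_jr_j^2,\qquad\text{where }u_j=\frac{6(j+1)2^{-j}}{\beta_j\sqrt{T_j}}.\tag{6}$$

Share $n\tilde Z_{j,q}$ equally among $\lceil nu_j\rceil$ consecutive users, and arrange these groups in time order. Each of these inputs lies in $S$. The number of users needed is at most

$$\sum_{j\text{ noisy}}(nT_ju_j+T_j)\le n\sum_j\frac{m_j}d\Big(\frac6{\sqrt{200}}+\frac1{200}\Big)\le\frac n2 .$$

The remaining users come first in the chain and share $nX_0$ equally. Their inputs also lie in $S$. The mean of all the inputs is $X_0+\sum\tilde Z_{j,q}$.

*Reduction to Lemma 5.5.* The errors in (6) are independent, and they are centered by symmetry. Their total weighted variance is at most $C\sum_j4^jT_jm_jr_j^2\le C$. Merge the users of each time step into one player. A protocol with loss at most $1$ then estimates $X_0+\sum_tZ_t$ with errors that satisfy $\sum_ia_i^2D_i\le C$.

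Apply Lemma 5.5 in $F_+$, using the parameter $r_j$ for every coordinate of class $j$. For a noisy class we may take $v_i(s)=\lfloor sT_j/T\rfloor(j+1)r_j^2$. Since $T_j\le4^j$,

$$\frac1{T+1}\sum_{s=0}^T\frac1{r_j^2+v_i(s)}\le\frac1{T_jr_j^2}\Big(1+\frac{1+\ln T_j}{j+1}\Big)\le3d\,4^j\le12\,d\,a_i^2 .$$

The final bound also holds for the other classes, with $v_i=0$ and $T_j=1$. The last term in Lemma 5.5 is therefore $O(d)$.

Lemma 5.6 gives $h(X_0)\ge-\frac12(\dim F_+)\ln d-Cd$. Since $T_j\ge\tau_j/2$, we conclude that

$$k\ge\sum_{j\ge1}m_j\Big(j+\frac12\log T_j\Big)-Cd\ge L_n(a)-2\sum_{j\ge1}m_j\log\frac1{\beta_j}-Cd .$$

Equations (3) and (5) finish the proof. □

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proof of Theorem 5.3

For a contraction $\Phi$ of $\mathbb R^m$, write $\|z\|=|\Phi Az|$. Then $\|z\|\le2|z|$ on the span of any eight points of $\mathcal C$. We first show that the entropy of the sketch between two scales is bounded by that of $K$, whichever contraction is used.

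**Lemma 6.1.** *Let $R\ge1$ and $0<\rho\le R$. Suppose $P\subset\mathcal C-\mathcal C$ is $\rho$-separated in $\|\cdot\|$, and $\|p\|\le R$ for all $p\in P$. Then*

$$\log|P|\le H_K(\rho/32)-H_K(4R).$$

*Proof.* Take maximal $3R$-separated subsets $Q$ and $Y$ of $\mathcal C$, in $\|\cdot\|$ and $|\cdot|$ respectively. Then $|Y|\ge N(K,4R)$. By pigeonholing, some $Y_0\subset Y$ with $|Y_0|\ge|Y|/|Q|$ lies within $\|\cdot\|$-distance $3R$ of a single point of $Q$.

Put $\lambda=\rho/(12R)$, and consider the points

$$q+p+\lambda y\in4K,\qquad(q,p,y)\in Q\times P\times Y_0 .$$

Let $z$ be the difference of the points given by two distinct triples. It lies in the span of eight points of $\mathcal C$, and $\lambda\|y-y'\|\le\rho/2$. There are three cases.

- If $q\ne q'$, then $\|z\|>3R-2R-\rho/2\ge\rho/2$.
- If $q=q'$ and $p\ne p'$, then $\|z\|>\rho/2$.
- If $q=q'$ and $p=p'$, then $|z|>3R\lambda=\rho/4$.

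In each case $|z|>\rho/4$. Therefore $|P||Y|\le|Q||P||Y_0|\le N(4K,\rho/8)=N(K,\rho/32)$. □

**One step of the iteration.** Suppose that $\Phi A\mathcal C$ is covered by $M$ balls of radius $R$, where $R$ is at least a large universal constant $R_*$. Put $t=R^{1/6}$, and define

$$D=\Phi A(\mathcal C-\mathcal C)\cap2R\mathcal B,\qquad L=\operatorname{conv}(D)+\mathcal B .$$

Then $\Phi A\mathcal C$ is covered by $M$ translates of the symmetric convex body $L$.

We claim that $L$ lies close to $\Phi A(\mathcal C-\mathcal C)$. By convexity of $K$, the midpoint of two points of $\mathcal C-\mathcal C$ is within Euclidean distance $2$ of a third. By faithfulness, it is within $\|\cdot\|$-distance $4$ of that point. By induction, an average of $2^\ell$ points of $\mathcal C-\mathcal C$ is within $\|\cdot\|$-distance $4\ell$ of $\mathcal C-\mathcal C$.

Take $\ell=\lceil2\log(2R)\rceil$. Every point of $\operatorname{conv}(D)$ is within distance $1$ of an average of $2^\ell$ points of $D$. This is Maurey's argument: an average of independent samples with the given mean has variance at most $4R^22^{-\ell}\le1$.

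For large $R_*$ we have $4\ell+2\le t$. Thus every point of $L$ is within distance $t$ of $\Phi A(\mathcal C-\mathcal C)\cap3R\mathcal B$. Applying Lemma 6.1 to a maximal $t$-separated subset of this set gives

$$\log N(L,2t)\le H_K(t/32)-H_K(12R).$$

Let $E$ be the ellipsoid that (4) provides for $L$. Let $\Psi$ be the contraction that shortens every semi-axis of $E$ longer than $2t^2$ to $2t^2$, and fixes the other axes. Projecting onto the long axes and comparing volumes gives $1/\det\Psi\le N(E,2t^2)$. Since $N(E,2t^2)\le N(E,tL)\,N(L,2t)$,

$$\log\frac1{\det\Psi}\le\frac{Cm}t+H_K(t/32)-H_K(12R).\tag{7}$$

By (4), $\Psi L$ is covered by $\exp(Cm/t)$ balls of radius $2t^3\le R^{2/3}$. Hence

$$N(\Psi\Phi A\mathcal C,\,R^{2/3})\le M\exp(Cm\,R^{-1/6}).\tag{8}$$

**The iteration.** Choose $R_0>\dots>R_I=R_*$ with $R_{i+1}=R_i^{2/3}$, where $R_0$ is so large that $A\mathcal C\subset R_0\mathcal B$. Start from the identity map and $M=1$. Apply the step at $R_0,\dots,R_{I-1}$, and let $\Phi$ be the product of the resulting contractions.

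The sums $\sum_{j\le i}R_j^{-1/6}$ are at most $CR_i^{-1/6}$, and later contractions preserve earlier covers. So (8) gives, for $R_{i+1}\le R\le R_i$,

$$N(\Phi A\mathcal C,R)\le\exp(Cm\,R_i^{-1/6})\le\exp(Cm\,R^{-1/6}).$$

For $R\ge R_0$, one ball suffices.

Finally, sum (7) over the steps. The terms $Cm/t$ add up to $O(m)$. For large $R_*$, the interval $[R_i^{1/6}/32,\,12R_i]$ lies inside $[R_i^{1/7},R_i^{3/2}]$. Each point of $[1,\infty)$ belongs to at most seven of these intervals. Since $H_K$ is nonnegative and nonincreasing, the entropy differences add up to at most $7H_K(1)$. □

### 6.2 Proof of Lemma 5.5

**A smoothing inequality.** Let $Y$ take finitely many values, and let $e$ be square integrable with $\mathbb E[e\mid Y]=0$. Let $W\sim\mathcal N(0,\Sigma)$ be independent of both, with $\Sigma$ positive definite. We claim that

$$h(Y+e+W)\le h(Y+W)+\tfrac12\,\mathbb E\,e^\top\Sigma^{-1}e.\tag{9}$$

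Let $p$ be the density of $Y+W$. The function $\ln p(x)+\frac12x^\top\Sigma^{-1}x$ is convex, since it is the logarithm of a sum of exponentials of affine functions. Thus

$$-\ln p(x+e)\le-\ln p(x)-\langle\nabla\ln p(x),e\rangle+\tfrac12e^\top\Sigma^{-1}e .$$

Put $x=Y+W$ and take expectations. The linear term vanishes. By Gibbs' inequality, the left side is at least $h(Y+e+W)$. This proves (9).

**Incremental errors.** The inequality in the lemma is affine in the $D_i$, so we may condition on all the randomness of the protocol. Let $M_t$ be the message of player $t$. Define

$$S_t=X_0+\sum_{u=1}^tZ_u,\qquad Y_t=\mathbb E[S_t\mid M_t],$$

and put $e_0=X_0-Y_0$ and $e_t=Y_{t-1}+Z_t-Y_t$.

The message $M_t$ is a function of $(M_{t-1},Z_t)$, and $\mathbb E[S_t\mid M_{t-1},Z_t]=Y_{t-1}+Z_t$. Hence $\mathbb E[e_t\mid Y_t]=0$. Moreover,

$$S_t-Y_t=(S_{t-1}-Y_{t-1})+e_t$$

is an orthogonal decomposition in each coordinate. This is the distortion accumulation identity of Yang et al. (2017). It gives

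$$\sum_{t=0}^T\mathbb Ee_{t,i}^2\le D_i.\tag{10}$$

**Working backward along the chain.** Fix $t$. For $u\le t$, let $W_u$ be an independent centered Gaussian with covariance

$$\operatorname{diag}(r_i^2)+\sum_{u<s\le t}\operatorname{Cov}(Z_s).$$

Since $Z_u$ is independent of $Y_{u-1}$, the vector $Y_u+e_u+W_u$ has the same law as $Y_{u-1}+W_{u-1}$ for $u\ge1$. Apply (9) for $u=t,t-1,\dots,0$, and use $h(X_0+W_0)\ge h(X_0)$. We obtain

$$h(Y_t+W_t)\ge h(X_0)-\frac12\sum_i\sum_{u=0}^t\frac{\mathbb Ee_{u,i}^2}{r_i^2+v_i(t-u)} .$$

The vector $Y_t$ takes at most $2^k$ values, so

$$h(Y_t+W_t)\le k\ln2+\tfrac12\sum_i\ln(2\pi er_i^2).$$

Combine these two inequalities, average over $t=0,\dots,T$, and use (10). □

### 6.3 Proof of Lemma 5.6

If a translate of $tS$ meets $F$, the intersection lies in a translate of $2t(S\cap F)$. By (4), the ball $\mathcal B\cap F$ is therefore covered by $\exp(Cd/t)$ translates of $2t(S\cap F)$. Taking $t=1$ gives the volume bound, since $\operatorname{vol}_m(\mathcal B\cap F)\ge(2/\sqrt m)^m$.

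Now let $t\ge2$, and let $\gamma$ be the standard Gaussian measure on $F$. By Markov's inequality, the ball of radius $\sqrt{mt}$ has measure at least $1-1/t$. It is covered by $\exp(Cd/t)$ translates of $J=2\sqrt m\,t^{3/2}(S\cap F)$. No translate of a symmetric convex set has larger Gaussian measure than the set itself (Anderson, 1955). Hence

$$\gamma(J)\ge(1-1/t)\exp(-Cd/t)\ge\exp(-C'd/t).$$

The inequality of Talagrand (1996) states that $W_2^2(\pi,\gamma)\le2D(\pi\|\gamma)$ for every probability measure $\pi$, where $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy in nats. Taking $\pi=\gamma(\cdot\mid J)$ gives

$$\mathbb E\operatorname{dist}(g,J)^2\le2\ln\frac1{\gamma(J)}\le\frac{Cd}t .\qquad\square$$
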